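# Random features drawn from the training set: deterministic equivalents and a threshold for the interpolation peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp formulas for random feature ridge regression (RFRR) take the weights to be independent of the training inputs. We ask what happens when some or all of the weights are training inputs, or are correlated with them. We prove a non-asymptotic, dimension-free deterministic equivalent for the test error, given by a $2\times2$ matrix equation. It contains the formula of Defilippis, Loureiro and Misiakiewicz as the independent case. We deduce a necessary and sufficient condition for its interpolation peak to disappear. For Gaussian features with spectrum $l^{-\alpha}$, $\alpha>2$, the interpolator with as many features as samples has bounded risk exactly when the input–weight correlation exceeds $\sqrt{1-2/\alpha}$. For a ReLU network whose weights are its $n$ training inputs in dimension $d$, the peak is absent exactly when $n/d<1.285\ldots$

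## 1 Introduction

A model with just enough parameters to fit noisy data usually predicts badly. This interpolation peak is best understood for the random feature model of Rahimi and Recht (2007),
$$\hat f(x;a)=\frac1{\sqrt p}\sum_{j\le p}a_j\varphi(x,w_j),\qquad w_j\sim\mu_w .$$
Mei and Montanari (2022) computed its risk when the number of samples $n$, the width $p$ and the input dimension are proportional. Defilippis, Loureiro and Misiakiewicz (2024), henceforth DLM, gave a dimension-free formula, which diverges like $\lambda^{-1/2}$ at $n=p$ as the ridge $\lambda$ vanishes. Holzmüller (2021) showed that no choice of features avoids the peak. If the feature map is independent of the sample and the feature matrix has full rank almost surely, the interpolator at $n=p$ has expected risk at least $n$ times the noise variance.

All these results use the independence of weights and inputs. But inputs are a natural source of weights. Balcan, Blum and Vempala (2006) draw weights from the input distribution, and radial basis networks commonly place their centres at the training points (Broomhead and Lowe, 1988). The formula of DLM suggests what independence hides. They diagonalize $\varphi$ with signed eigenvalues and two families of eigenfunctions, yet their risk sees neither the signs nor the relation between the two families. We show that both matter once the sample is reused. Our contributions are:

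1. A deterministic equivalent for any $n$, any $p$ and any number of coupled input–weight pairs, with error of order $(n\wedge p)^{-1/2}$ (Theorem 1). It holds under the joint version of DLM's concentration assumption, and also for Lipschitz activations on the sphere in the proportional regime.
2. A necessary and sufficient condition for this equivalent to stay bounded at $n=p$ as $\lambda\to0$, with a closed form for the limit (Theorem 2).
3. Sharp thresholds for the actual risk of power-law features and of ReLU networks (Corollaries 3 and 4).

**Further related works —** Dimension-free equivalents were developed by Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Wu et al. (2026) extended them to weak-to-strong training. Ba et al. (2022) treat trained weights, but fit the readout on a fresh sample. For features centred at training points, upper bounds are known with a coefficient penalty (Sun and Wu, 2011) and with an RKHS penalty (Rudi et al., 2015). The only exact formula we know in the coupled setting is for a positive definite $\varphi$ centred at all training points with $\lambda=0$, which is ordinary kernel interpolation.

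Our proof uses leave-one-out and martingale arguments, as in the dimension-free works above. It also uses the positivity method for matrix fixed points (Helton et al., 2007; Ajanki et al., 2019), and Lipschitz concentration as in Louart et al. (2018).

## 2 Setting

Let $\pi$ be a coupling of $\mu_x$ and $\mu_w$, let $\varphi\in L^2(\mu_x\otimes\mu_w)\cap L^1(\pi)$, and let $0\le m\le n\wedge p$. We draw independently:

- $m$ pairs $(x_i,w_i)\sim\pi$;
- $n-m$ further inputs from $\mu_x$;
- $p-m$ further weights from $\mu_w$.

We call these $n+p-m$ independent objects *sites*. The case $m=0$ is the setting of DLM, and there we take $\pi$ to be the product measure.

The labels are $y_i=f_\star(x_i)+\varepsilon_i$, with $f_\star\in L^2(\mu_x)$. The noise is i.i.d., centred, of variance $\sigma_\varepsilon^2$, and independent of the sites. We study
$$\hat a=\arg\min_a\sum_{i\le n}\big(y_i-\hat f(x_i;a)\big)^2+\lambda\|a\|^2,\qquad \mathcal R=\mathbb E_\varepsilon\|f_\star-\hat f(\cdot\,;\hat a)\|^2_{L^2(\mu_x)} .$$
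At $\lambda=0$ we take the minimizer of least norm. Throughout,
$$s=\sqrt{\lambda/n},\qquad k=n\wedge p,\qquad Z_{ij}=\varphi(x_i,w_j)/\sqrt{np}.$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Adjoints are denoted by $\top$, and $\operatorname{Sym}A=(A+A^\top)/2$.

## 3 Deterministic equivalents

Define $T,\Pi:L^2(\mu_w)\to L^2(\mu_x)$ and a scalar $\tau$ by
$$Tg(x)=\int\varphi(x,w)g(w)\,\mu_w(dw),\qquad \Pi g(x)=\mathbb E_\pi[g(w)\mid x],\qquad \tau=\mathbb E_\pi\varphi(x,w).$$
Write $T=\sum_l\xi_l\psi_l\phi_l^\top$ with $\xi_1\ge\xi_2\ge\dots>0$, and put $\Sigma=TT^\top$. Signs are carried by the correlations $c_l=\mathbb E_\pi[\psi_l(x)\phi_l(w)]$.

Fix $K\ge1$. We work under either of the following assumptions. Each comes with three scales, $\rho$, $\mathrm{df}$ and $\mathsf N$.

**Assumption A (concentrated eigenfunctions).** Take orthonormal bases of the closed spans of $\{f_\star,\psi_1,\psi_2,\dots\}$ and of $\{\phi_1,\phi_2,\dots\}$. Let $h$ list the values of both bases at $(x,w)\sim\pi$.

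1. For every finitely supported matrix $A$, $\ \mathbb P(|h^\top Ah-\mathbb E h^\top Ah|> t\|A\|_F)\le Ke^{-t/K}$.
2. $\varphi(x,w)-\tau=\sum_l\xi_l(\psi_l(x)\phi_l(w)-c_l)$ in $L^2(\pi)$.
3. $s^2\ge k^{-K}\|T\|_F^2$.

Let $r=\min(\lfloor\eta_*k\rfloor,\#\{l:\xi_l>s\})$, where $\eta_*>0$ is a small constant depending on $K$. Put $\tau_+=\tau-\sum_{l\le r}\xi_lc_l$ and
$$\rho=2+\frac1s\Big(\xi_{r+1}+\Big(\frac1k\sum_{l>r}\xi_l^2\Big)^{1/2}+\frac{|\tau_+|}{\sqrt{np}}\Big),$$
$$\mathrm{df}=\operatorname{Tr}\Sigma(\Sigma+s^2)^{-1},\qquad \mathsf N^2=s^2\langle f_\star,(\Sigma+s^2)^{-1}f_\star\rangle+\sigma_\varepsilon^2\,\mathrm{df}/n .$$
If $m=0$, we require item 1 only for each basis separately, drop item 2, and set $\tau_+=0$.

Item 1 is the joint version of DLM's Assumption 3.1. Item 2 specifies $\varphi$ on the support of $\pi$, which may be a null set for $\mu_x\otimes\mu_w$.

**Assumption B (Lipschitz networks).** The input is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and $w=x/\sqrt d$ under $\pi$. The features are $\varphi(x,w)=\sigma(\langle x,w\rangle)$. Both $\sigma$ and $f_\star$ are $K$-Lipschitz. The numbers $|\sigma(0)|$, $\|f_\star\|_{L^2}$ and $\lambda$ are at most $K$, and $n/d,p/d\in[1/K,K]$. Here we set
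$$\rho=2+\lambda^{-1/2},\qquad \mathrm{df}=n,\qquad \mathsf N^2=1+\sigma_\varepsilon^2 .$$

**Main result —** We work on $\mathcal H=L^2(\mu_x)\oplus L^2(\mu_w)$ and identify $f_\star$ with $(f_\star,0)$. Let
$$\mathcal T=\begin{pmatrix}0&T\\-T^\top&0\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad E_{11}=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
For a trace-class operator $A$ on $\mathcal H$ and $X\in\mathbb R^{2\times2}$, define the mutually adjoint maps
$$\mathcal E(A)=\begin{pmatrix}\operatorname{Tr}A_{11}&\operatorname{Tr}A_{12}\Pi^\top\\ \operatorname{Tr}A_{21}\Pi&\operatorname{Tr}A_{22}\end{pmatrix},\qquad \mathcal E^*(X)=\begin{pmatrix}X_{11}&X_{12}\Pi\\X_{21}\Pi^\top&X_{22}\end{pmatrix}.$$
If site $i$ is a pair, let $U_i=\operatorname{diag}(n^{-1/2},p^{-1/2})$. For a lone input, $U_i$ is the first column of this matrix. For a lone weight, it is the second.

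**Definition 1 (Deterministic equivalent).** Let $\lambda>0$. For $M\in\mathbb R^{2\times2}$ with $\operatorname{Sym}M$ positive definite, put $\mathcal M=\mathcal E^*(M)$ and
$$\Gamma_M=(1+\mathcal T\mathcal M)^{-1}\mathcal T,\qquad Q(M)=\tau\mathsf J+\mathcal E(\Gamma_M-\mathcal T),$$
$$\bar S_i(M)=s+U_i^\top Q(M)U_i,\qquad G_i=U_i\bar S_i(M)^{-1}U_i^\top .$$
Let $M$ be the unique such solution of
$$M=\mathcal F(M):=\sum_iG_i.\tag{1}$$
The sum has at most three distinct terms. Put $\bar{\mathsf e}=(1+\mathcal T\mathcal M)^{-1}f_\star$ and $\mathcal L=\mathcal L_1\circ\mathcal L_2$, where
$$\mathcal L_1(X)=\mathcal E\big(\Gamma_M\mathcal E^*(X)\Gamma_M^\top\big),\qquad \mathcal L_2(X)=\sum_iG_iXG_i^\top .$$
The deterministic equivalent is $\mathsf R=\mathbf R_{11}$, where $\mathbf R$ is the unique symmetric solution of
$$\mathbf R=\mathcal E(\bar{\mathsf e}\bar{\mathsf e}^\top)+\mathcal L(\mathbf R+\sigma_\varepsilon^2E_{11}).\tag{2}$$
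Its variance part $\mathsf V\le\mathsf R$ is its value at $f_\star=0$.

Lemma A.1 proves both claims of existence and uniqueness.

**Theorem 1 (Test error with coupled weights).** *There is an absolute constant $\kappa$ with the following property. Under Assumption A or B, if $\lambda>0$ and $k\ge C_K\rho^\kappa$, then for every $q\ge2$,*
$$\big(\mathbb E|\mathcal R-\mathsf R|^q\big)^{1/q}\le C_{K,q}\,\frac{\rho^\kappa}{\sqrt{n\wedge p}}\;\mathsf N^2 .$$

We make three remarks.

(a) The feature map need not be symmetric, positive definite or trace class. Under Assumption A, no ambient dimension appears.

(b) If $\xi_l^2=l^{-\alpha}$ with $\alpha>2$, $n=p$ and $\tau=\sum_l\xi_lc_l$, then $\rho\lesssim1+(n^{1-\alpha}/\lambda)^{1/2}$. The theorem therefore reaches polynomially below the natural ridge scale $n^{1-\alpha}$.

(c) DLM bound the error relative to $\mathsf R$, using a comparability condition (their Assumption 3.2). We do not impose it, and measure the error against $\mathsf N^2$. Our bound has no logarithms, but we do not track the exponent $\kappa$.

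**Particular limits —** For $m=0$, the matrix $M$ is diagonal and $\mathsf R$ is exactly the formula of DLM, with $\nu_1=s/M_{11}$ and $\nu_2=1/(M_{11}M_{22})$. This is checked in Appendix B.5.

At the other extreme, let $m=n=p$ and $w_i=x_i$, and let $\varphi$ be symmetric with signed eigenvalues $\chi_l$. Identifying $\mathsf J$ with $\mathrm i$ and writing $M^{-1}=\mathrm iz$, equation (1) becomes
$$nz=\tau-\mathrm i\sqrt{n\lambda}-\sum_l\frac{\chi_l^2}{\chi_l+z}.$$
When $\tau=\sum_l\chi_l$, this is the fixed-point equation of kernel ridge regression with an imaginary ridge.

## 4 The interpolation peak

**Context —** We now take $p=n$ and let the ridge vanish. With independent weights the variance always diverges. We determine when a coupling prevents this.

**Results —** Let $\Lambda=T\Pi^\top$. Call a real $\nu_0\ne0$ a *stable root* if $\Lambda+\nu_0$ is invertible and
$$n\nu_0=\tau-\operatorname{Tr}\Lambda^2(\Lambda+\nu_0)^{-1},\qquad \Upsilon_0:=\frac1n\|(\Lambda+\nu_0)^{-1}T\|_F^2<1.\tag{3}$$

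**Theorem 2 (Criterion for the peak).** *Let $p=n<\operatorname{rank}T$ and $\sigma_\varepsilon>0$. Put $\underline\xi=\sup_{j>n}(\sqrt{j/n}-1)\xi_j$.*

1. *If $m<n$, then $\sigma_\varepsilon^2+\mathsf V\ge\frac12\sigma_\varepsilon^2(1-m/n)\,\underline\xi\sqrt{n/\lambda}$.*
2. *If $m=n$ and there is no stable root, then $\mathsf V\to\infty$ as $\lambda\to0$.*
3. *If $m=n$ and there is a stable root, it is unique, and as $\lambda\to0$,*
$$\mathsf R\to\mathsf R_0:=\frac{\nu_0^2\|(\Lambda+\nu_0)^{-1}f_\star\|^2+\sigma_\varepsilon^2\Upsilon_0}{1-\Upsilon_0}.\tag{4}$$

The next two results concern the random risk itself. In both, $m=n=p\to\infty$, the noise level $\sigma_\varepsilon>0$ is fixed, and limits are in probability.

**Corollary 3 (Critical correlation).** *Let $\alpha>2$ and $c\in[0,1]$. Under $\pi$, let the coordinate pairs $(x_l,w_l)_{l\ge1}$ be independent, each jointly Gaussian with standard marginals and correlation $c$. Let*
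$$\varphi(x,w)=\sum_l\epsilon_l\,l^{-\alpha/2}x_lw_l,$$
*where $(\epsilon_l)$ is a periodic sequence of signs with $\epsilon_1=1$. Let $f_\star\in L^2$ be a fixed linear function, and let $0\le\lambda=o(n^{1-\alpha})$. Put $c_\star=\sqrt{1-2/\alpha}$. If all signs are positive and $c>c_\star$, then*
$$\mathcal R\to\sigma_\varepsilon^2\,\frac{c_\star^2}{c^2-c_\star^2}.$$
*In every other case, $\mathcal R\to\infty$.*

This includes the exact interpolator $\lambda=0$. For given $\alpha$, all these models have the same $\Sigma$, so the independent theory cannot distinguish them. Negative signs restore the peak however sparse the periodic pattern is.

With independent weights and infinite width, the interpolator has limiting risk $(\alpha-1)\sigma_\varepsilon^2$ (see Mallinar et al., 2022). So for positive signs and $c^2>(\alpha-2)/(\alpha-1)$, interpolating with $n$ coupled features is better than interpolating with infinitely many independent ones.

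**Corollary 4 (ReLU networks built on their own inputs).** *Under Assumption B, let $\sigma(t)=\max(t,0)$, $n/d\to\gamma$ and $0\le\lambda\to0$. Put $\mu=1-2/\pi$ and*
$$\gamma_\star=\max_{v>0}\Big(\frac1v+\frac1{1+v}-\frac\mu{v^2}\Big)=1.285\ldots$$

1. *If $\gamma\ge\gamma_\star$, then $\mathcal R\to\infty$.*
2. *Let $\gamma<\gamma_\star$ and $\lambda\ge n^{-1/(2\kappa)}$. Suppose the spherical harmonic components of $f_\star$ of degree one, and of degree above one, have norms tending to $F_1$ and $F_{>1}$. Let $v$ be the largest root of $\gamma v+\frac1{1+v}+\frac\mu v=2$. Then*
$$\mathcal R\to\frac{\frac{v^2}{(1+v)^2}F_1^2+F_{>1}^2+\sigma_\varepsilon^2\Upsilon}{1-\Upsilon},\qquad \Upsilon=\frac1\gamma\Big(\frac1{(1+v)^2}+\frac\mu{v^2}\Big)<1 .$$

At $n=p=d$ the limit is approximately $0.54F_1^2+1.71F_{>1}^2+0.71\sigma_\varepsilon^2$. Part 2 allows a polynomially vanishing ridge. We do not prove it at $\lambda=0$.

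**Relationship to spectral edges —** Condition (3) matches two known spectral transitions. For $D$ equal singular values and correlation $c$, it reads $c^2>n/D$. This is where the origin leaves the spectrum of the non-Hermitian Wishart ensemble (Akemann et al., 2021). The equation for $v$ is that of Cheng and Singer (2013) for the spectrum of an inner-product kernel matrix, evaluated at zero after restoring the diagonal. Those works describe eigenvalues, which alone do not determine the test error.

## References

- S. Aida, D. Stroock (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*
- O. Ajanki, L. Erdős, T. Krüger (2019). Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields.*
- G. Akemann, S.-S. Byun, N.-G. Kang (2021). A non-Hermitian generalisation of the Marchenko–Pastur distribution. arXiv:2004.07626.
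- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang (2022). High-dimensional asymptotics of feature learning. *NeurIPS.*
- M.-F. Balcan, A. Blum, S. Vempala (2006). Kernels as features. *Machine Learning.*
- D. Broomhead, D. Lowe (1988). Multivariable functional interpolation and adaptive networks. *Complex Systems.*
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- X. Cheng, A. Singer (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*
- L. Defilippis, B. Loureiro, T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- J. W. Helton, R. Rashidi Far, R. Speicher (2007). Operator-valued semicircular elements. *IMRN.*
- D. Holzmüller (2021). On the universality of the double descent peak in ridgeless regression. arXiv:2010.01851.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin (2016). A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.
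- C. Louart, Z. Liao, R. Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.*
- N. Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS.*
- S. Mei, A. Montanari (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.*
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- A. Rahimi, B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS.*
- A. Rudi, R. Camoriano, L. Rosasco (2015). Less is more: Nyström computational regularization. *NeurIPS.*
- H. Sun, Q. Wu (2011). Least square regression with indefinite kernels and coefficient regularization. *Appl. Comput. Harmon. Anal.*
- C. Thrampoulidis, S. Oymak, B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT.*
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.

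# Appendix

## A Background

We use four standard tools.

**(T1)** (Liaw et al., 2016, Theorem 1.4.) Let $G$ have $N$ independent isotropic rows of sub-Gaussian norm at most $K'$. Let $S$ be a bounded set with Gaussian width $w(S)$. With probability at least $1-e^{-u^2}$,
$$\sup_{v\in S}\big|\|Gv\|-\sqrt N\|v\|\big|\le CK'^2\Big(w(S)+u\sup_{v\in S}\|v\|\Big).$$

**(T2)** On a product of spheres of radius $\sqrt d$, the log-Sobolev inequality gives $\|g-\mathbb Eg\|_{L^q}\le C\sqrt q\,\|\nabla g\|_{L^q}$ for $q\ge2$ (Aida and Stroock, 1994).

In particular, let $F$ be Hilbert-valued and $\ell$-Lipschitz, with $\mathbb E\|F\|^2=v^2$. Then $\|F\|_{L^q}\le C_q(v+\ell)$. If $\mathbb EF=0$, the operator with independent columns $F(x_1),\dots,F(x_N)$ has norm at most $C_q(v+\ell\sqrt N)$ in $L^q$. Indeed, for a unit vector $a$, the function $\|\sum_ja_jF(x_j)\|$ is $\ell$-Lipschitz with mean at most $v$, and one takes a union bound over a $\frac12$-net.

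**(T3)** Let $F$ be a function of the sites, and let $F^{(i)}$ not depend on site $i$. The Burkholder and Minkowski inequalities give, for $q\ge2$,
$$\|F-\mathbb EF\|_{L^q}\le C_q\Big(\sum_i\|F-F^{(i)}\|_{L^q}^2\Big)^{1/2}.$$

**(T4)** (Gordon's inequality; Thrampoulidis et al., 2015.) Let $G,g,g'$ be independent and standard Gaussian. For continuous $\Psi$, with $u,v$ ranging over compact sets,
$$\mathbb P\big(\min_v\max_u\,u^\top Gv+\Psi(u,v)<t\big)\le2\,\mathbb P\big(\min_v\max_u\,\|v\|g^\top u+\|u\|g'^\top v+\Psi(u,v)\le t\big).$$

**The fixed point.** The map $(f,g)\mapsto(f(x),g(w))$ embeds $\mathcal H$ isometrically in $L^2(\pi;\mathbb R^2)$, and $\mathcal E^*(X)$ is the compression of multiplication by $X$. Hence $\mathcal E$ and $\mathcal E^*$ are completely positive, $\|\mathcal E^*(X)\|\le\|X\|$, and $\|\mathcal E(A)\|\le\|A\|_1$. Also $\sum_iU_iU_i^\top=I$.

Let $Y=\operatorname{Sym}M$ be positive definite. Since $\mathcal T$ is skew, $1+\mathcal T\mathcal M=(\mathcal M^{-1}+\mathcal T)\mathcal M$ is invertible. We have
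$$\Gamma_M-\mathcal T=-\mathcal T(\mathcal M^{-1}+\mathcal T)^{-1}\mathcal T,\qquad \Gamma_{M'}-\Gamma_M=-\Gamma_{M'}\mathcal E^*(M'-M)\Gamma_M .\tag{5}$$
Since $\Gamma_M^\top=-\Gamma_{-M^\top}$, the second identity gives
$$\operatorname{Sym}Q(M)=\mathcal L_1(Y)=\mathcal L_1^*(Y)\succeq0.\tag{6}$$
Writing $\mathcal K_M=\mathcal L_2\circ\mathcal L_1$, it follows that
$$\operatorname{Sym}\mathcal F(M)=\mathcal K_M(Y)+s\sum_iU_i\bar S_i^{-1}\bar S_i^{-\top}U_i^\top=\mathcal L_2^*\mathcal L_1^*(Y)+s\sum_iU_i\bar S_i^{-\top}\bar S_i^{-1}U_i^\top.\tag{7}$$

**Lemma A.1.** *Equation (1) has a unique solution $M$ with $Y$ positive definite. It satisfies $\|M\|\le1/s$, and $1-\mathcal L$ is invertible on symmetric matrices. If $Y'=\operatorname{Sym}M'$ is positive definite and $\mathcal K_{M'}(Y')\preceq(1-\delta)Y'$ with $\delta>0$, then*
$$\|Y'^{-1/2}(M'-M)Y^{-1/2}\|\le\frac2\delta\,\|Y'^{-1/2}(M'-\mathcal F(M'))Y^{-1/2}\|.\tag{8}$$

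*Proof.* For invertible $S$, the condition $\operatorname{Sym}S\succeq s$ is equivalent to $\|2sS^{-1}-1\|\le1$. Given $Q$ with $\operatorname{Sym}Q\succeq0$, put $M=\sum_iU_i(s+U_i^\top QU_i)^{-1}U_i^\top$. Then $\operatorname{Sym}M$ is positive definite and $\|2sM-1\|\le1$. Hence $\|M\|\le1/s$ and $\operatorname{Sym}\mathcal M^{-1}\succeq s$.

By (5) and (6), the continuous map $Q\mapsto Q(M)$ preserves the compact convex set
$$\{Q:\ \operatorname{Sym}Q\succeq0,\ \|Q\|\le|\tau|+\|\mathcal T\|_F^2/s\}.$$
Brouwer's theorem gives a solution $M$.

Let $X=M'-M$, and let $t$ be the left side of (8). Then $\begin{pmatrix}tY'&X\\X^\top&tY\end{pmatrix}\succeq0$. Apply $\mathcal E^*$ blockwise, conjugate by $\operatorname{diag}(\Gamma_{M'},\Gamma_M^\top)$, and apply $\mathcal E$ blockwise. Then conjugate by $\operatorname{diag}(G_i(M'),G_i(M)^\top)$ and sum over $i$. Each operation preserves positivity.

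By (5), the new off-diagonal block is $\mathcal F(M')-\mathcal F(M)$. By the hypothesis and (7), the diagonal blocks are at most $t(1-\delta)Y'$ and $tY$. Therefore
$$\|Y'^{-1/2}(\mathcal F(M')-M)Y^{-1/2}\|\le t\sqrt{1-\delta},$$
and (8) follows by the triangle inequality.

By (7), every solution satisfies the hypothesis of (8) for some $\delta>0$. This gives uniqueness. It also shows that the positive map $\mathcal K_M$, and hence $\mathcal L$, has spectral radius below one. ∎

## B Proof of the deterministic equivalent

### B.1 Preliminaries

Write $X\prec a$ if the norm of $X$ is at most $C_{K,q}\rho^Ca$ in every $L^q$, with $C$ absolute and uniformly in the site index. Such bounds can be multiplied and summed. We assume $k\ge C_K\rho^\kappa$ with $C_K$ and $\kappa$ large.

Put $\omega_i=\|U_i\|_F^2$. Then
$$\sum_i\omega_i=2,\qquad \omega_i\le2/k,\qquad \mathrm{df}\prec k.$$
Under Assumption A, the last bound follows from $\mathrm{df}\le r+s^{-2}\sum_{l>r}\xi_l^2$. Under Assumption B, $s^2$, $\omega_i$ and $1/n$ are equivalent for $\prec$.

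Define $h_i^\top(f,g)=U_i^\top(f(x),g(w))^\top$, evaluated at site $i$. Let $\mathbb E_i$ be the expectation over that site. For Hilbert–Schmidt $A,A'$ independent of site $i$, the products $Ah_i$ and $h_i^\top A$ exist as conditional $L^2$ limits, and
$$\mathbb E_i\,(Ah_i)^\top A'h_i=U_i^\top\mathcal E(A^\top A')U_i.\tag{9}$$
Stack the $h_i^\top$ into $H$, which has one row for each input and one for each weight. The operator $V=\mathcal TH^\top$ has columns $p^{-1/2}(\varphi(\cdot,w_j),0)$ and $n^{-1/2}(0,-\varphi(x_j,\cdot))$. Put
$$\mathcal A=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\qquad \mathcal G=(s+\mathcal A)^{-1},\qquad \Gamma=\mathcal T+V\mathcal GV^\top .$$
Grouped by sites, $\mathcal A_{ij}=h_i^\top\mathcal Th_j$ for $i\ne j$. The block $\mathcal A_{ii}$ is $\varphi(x_i,w_i)U_i^\top\mathsf JU_i$ for a pair, and zero otherwise. Since $\mathcal A$ is skew, $\|\mathcal G\|\le1/s$ and $\operatorname{Sym}\mathcal G\succeq0$.

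The weight component of $\mathcal G(y/\sqrt n,0)$ is $\hat a$. To average over the noise, we use matrices with columns indexed by $0,\dots,n$. Let $\beta$ have column $0$ equal to $f_\star$ and all other columns zero, and pad $\bar{\mathsf e}$ in the same way. Let $\boldsymbol\varepsilon$ be the deterministic matrix with entry $\sigma_\varepsilon/\sqrt n$ in row $x_j$ and column $j$, for $1\le j\le n$. Then
$$\mathsf y=H\beta+\boldsymbol\varepsilon,\qquad \mathsf e=\beta-V\mathcal G\mathsf y,\qquad \mathcal R=\mathcal E(\mathsf e\mathsf e^\top)_{11}.$$
Matrices with these $n+1$ columns carry the Frobenius norm and inner product.

A superscript $(i)$ means that site $i$ is deleted, with the normalizations unchanged. Define
$$z_i=V^{(i)\top}h_i,\qquad S_i=s+\mathcal A_{ii}+z_i^\top\mathcal G^{(i)}z_i,$$
$$g_i=\Gamma^{(i)}h_i=\mathcal Th_i+V^{(i)}\mathcal G^{(i)}z_i,\qquad t_i=h_i^\top\mathsf e^{(i)}=h_i^\top\beta-z_i^\top\mathcal G^{(i)}\mathsf y^{(i)}.$$
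Then $\operatorname{Sym}S_i\succeq s$, so $\|S_i^{-1}\|\le1/s$. By block inversion, the $i$-th block of $\mathcal G\mathsf y$ is $u_i=S_i^{-1}(t_i+\boldsymbol\varepsilon_i)$, the $i$-th block of $\mathcal GV^\top$ is $-S_i^{-1}h_i^\top\Gamma^{(i)}$, and
$$\mathsf e=\mathsf e^{(i)}-g_iu_i,\qquad \Gamma=\Gamma^{(i)}-g_iS_i^{-1}h_i^\top\Gamma^{(i)}.\tag{10}$$
With $I_-=\operatorname{diag}(1,-1)$ we have $\Gamma^\top=I_-\Gamma I_-$. Hence $\|h_i^\top\Gamma^{(i)}\|=\|g_i\|$.

Finally, put $\Theta=s\mathcal T(s+\mathcal T)^{-1}$ and $\theta_i=\Theta h_i$. Then $\|\Theta\|\le s$ and $\|\Theta\|_F\prec s\sqrt{\mathrm{df}}$.

### B.2 A priori bounds

**Lemma B.1.** *For the full system, and with any one site deleted,*
$$\|V\mathcal G\|\prec1,\qquad\|\Gamma\|\prec s,\qquad\|\Gamma\|_F\prec s\sqrt{\mathrm{df}},\qquad \mathsf e\prec\mathsf N .$$

*Proof.* Under A, let $P_0$ project onto the top $r$ singular functions in both components. Under B, let it project onto the constants, and set $r=1$. In both cases $r\le2\,\mathrm{df}$. Put $P_+=1-P_0$ and
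$$\mathcal T_0=\mathcal TP_0,\quad \mathcal T_+=\mathcal TP_+,\quad H_0=HP_0,\quad V_+=P_+V,\quad D=s+\mathcal A-H_0\mathcal T_0H_0^\top .$$

**Step 1: The tail.** We claim that
$$\|\mathcal T_+\|,\ \|V_+\|,\ \|D\|\prec s,\qquad \|\mathcal T_+\|_F,\ \|V_+\|_F\prec s\sqrt{\mathrm{df}}.\tag{11}$$
The off-diagonal part of $D$ is four times the average of its $I\times I^c$ block over uniformly random sets of sites $I$. It therefore suffices to bound this block for fixed $I$, and the diagonal blocks.

Under A, the bounds on $\mathcal T_+$ follow from the definitions of $\rho$ and $\mathrm{df}$. Item 1 applied to rank-one matrices shows that the rows of $H$ are sub-Gaussian. By (T1), for any Hilbert–Schmidt $B$ independent of the rows involved, with range in the spans of Assumption A,
$$\|HB\|\prec\|B\|+\|B\|_F/\sqrt k,\qquad \|HB\|_F\prec\|B\|_F .$$
Taking $B=\mathcal T_+$ bounds $V_+$. Taking for $B$ the columns of $V_+$ in $I^c$ bounds the $I\times I^c$ block.

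By items 1 and 2, each diagonal block of $D-s$ has norm at most $(|\tau_+|+X_i)/\sqrt{np}$, with $X_i\prec\|\mathcal T_+\|_F$. There are at most $k$ pairs, so $\max_iX_i\prec\sqrt k\|\mathcal T_+\|_F$. This proves (11).

Under B, nonconstant harmonics have multiplicity at least $d$. Hence $\|\mathcal T_+\|\prec d^{-1/2}$ and $\|\mathcal T_+\|_F\prec1$. Each site is one point of the sphere of radius $\sqrt d$, and by (T1) the matrix of all these points has norm $\prec\sqrt n$.

Consider the columns of $V_+$ of a given type and, conditionally on $I^c$, the rows of a given type of the $I\times I^c$ block. Each family is independent and centred, with second moments $\prec1/n$ and Lipschitz constants $\prec1/n$. So (T2) bounds both operators by $n^{-1/2}$, and gives $\|V_+\|_F\prec1$. The diagonal blocks of $D-s$ are $O(\sqrt d/n)$. This proves (11).

**Step 2: The top.** Suppose $H_0$ has a left inverse $L$ on the range of $P_0$, with $\|L\|\le2$. This always holds under B. Under A it holds with probability at least $1-2e^{-\eta_*k}$, by (T1), if $\eta_*$ is small.

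Put $\Xi=V_+-LD\prec s$. Multiplying $\mathcal G^{-1}=D+H_0\mathcal T_0H_0^\top$ by $L$ on the left, or by $L^\top$ on the right, gives
$$V\mathcal G=L+\Xi\mathcal G,\qquad \Gamma P_0=-\Xi(1-\mathcal GD)L^\top,\qquad \Gamma P_+=\mathcal T_++V\mathcal GV_+^\top .$$
Since $L$ has rank $2r$, these identities give the first three bounds, and also $\|V\mathcal G\|_F\prec\sqrt{\mathrm{df}}$. The latter bounds the noise columns of $\mathsf e$.

For column $0$, write $f_\star=\mathcal T_0g+f_+$ with $s\|g\|+\|f_+\|\prec\mathsf N$. We take $f_+=P_+f_\star$ under A, and $g=0$ under B. The column equals $\Gamma P_0g+f_+-V\mathcal GHf_+$, which is $\prec\mathsf N$.

On the exceptional event, use only $\|\mathcal G\|\le1/s$ and $\|V\|_F\prec\|T\|_F$. This gives the same bounds up to a factor $(1+\|T\|_F/s)^2\le4k^K$. By Cauchy–Schwarz, the exponentially small probability absorbs this factor. Deleting a site changes nothing in the argument. ∎

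**Lemma B.2.** *Let $\zeta,\zeta'\in\{g_i,\theta_i\}$. Let $B$ be deterministic with $\|B\|\le1$, and let $v$ be independent of site $i$ with $\|v\|_F\prec1$. Then*
$$\zeta\prec s\sqrt{\omega_i\mathrm{df}},\qquad v^\top\zeta\prec s\sqrt{\omega_i},\qquad(1-\mathbb E_i)\,\zeta^\top B\zeta'\prec s^2\omega_i\sqrt{\mathrm{df}},$$
$$t_i\prec\sqrt{\omega_i}\,\mathsf N,\qquad S_i\prec s,\qquad(1-\mathbb E_i)S_i\prec s/\sqrt k .$$

*Proof.* Under A, item 1 shows that the centred quadratic form in $h_i$ extends to Hilbert–Schmidt operators $A$, with conditional $L^q$ norm at most $C_{K,q}\omega_i\|A\|_F$. With (9) and Lemma B.1, this gives the first four bounds. By item 2, $(1-\mathbb E_i)S_i$ is the centred form of $\Gamma^{(i)}$, which gives the sixth. For the fifth,
$$\mathbb E_iS_i=s+U_i^\top\big(\tau_+\mathsf J+\mathcal E(\Gamma^{(i)}-\mathcal T_+)\big)U_i,$$
and $\Gamma-\mathcal T_+=\Gamma P_0+P_0\Gamma P_++V_+\mathcal GV_+^\top$ has trace norm $\prec s\,\mathrm{df}$.

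Under B, condition on the other sites. The maps $z_i$ and $\mathcal Th_i$ have Lipschitz constants $\prec1/n$. So do $\theta_i$ and, by Lemma B.1, $g_i$. Since $\mathcal G^{(i)}\mathsf y^{(i)}\prec\mathsf N/s$, the map $t_i$ has Lipschitz constant $\prec\mathsf N/\sqrt n$. Now (9) and (T2) give the first, second and fourth bounds.

We also have $z_i\prec n^{-1/2}$, and $\mathcal A_{ii}=O(n^{-1/2})$ is deterministic. This gives the fifth bound. The gradient of $\zeta^\top B\zeta'$ is $\prec n^{-3/2}$, and that of $S_i$ is $\prec n^{-3/2}/s$. So (T2) gives the remaining two. ∎

### B.3 Concentration of the fixed point

Call $M$ *regular* if $\|M\|\le1/s$ and $\operatorname{Sym}M$ is positive definite with inverse $\prec s$. Then $\mathcal M^{-1}\prec s$ and $(\mathcal M^{-1}+\mathcal T)^{-1}\prec1/s$, so $(1+\mathcal T\mathcal M)^{-1}\prec1$. It follows that $\Gamma_M=(1-(1+\mathcal T\mathcal M)^{-1})\mathcal M^{-1}\prec s$. Hence
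$$B_M:=(1+\mathcal T\mathcal M)^{-1}(1+\mathcal T/s)\prec1,\qquad \Gamma_M=B_M\Theta,\qquad \bar{\mathsf e}=B_M\,s(s+\mathcal T)^{-1}f_\star\prec\mathsf N.\tag{12}$$
In particular, Lemma B.2 also applies to $\zeta=\Gamma_Mh_i$.

**Step 1: Concentration.** By (10), $\|\Gamma-\Gamma^{(i)}\|_1\prec s\omega_i\mathrm{df}$. So (T3) gives, for deterministic $B$ with $\|B\|\le1$,
$$(1-\mathbb E)\operatorname{Tr}B(\Gamma-\mathcal T)\prec s\,\mathrm{df}/\sqrt k.\tag{13}$$
Define
$$\tilde Q=\tau\mathsf J+\mathbb E\,\mathcal E(\Gamma-\mathcal T),\qquad \tilde S_i=s+U_i^\top\tilde QU_i,\qquad \tilde M=\sum_iU_i\tilde S_i^{-1}U_i^\top .$$
By (9), (13) and Lemma B.2, $S_i-\tilde S_i\prec s/\sqrt k$. Hence $\|\tilde S_i\|\le\varrho s$ for some deterministic $\varrho\prec1$. Since $\operatorname{Sym}\tilde S_i\succeq s$, the matrix $\tilde Y=\operatorname{Sym}\tilde M$ is at least $1/(\varrho^2s)$, and $\tilde M$ is regular.

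**Step 2: An approximate solution.** Let $\tilde{\mathcal M}_i=\mathcal E^*(U_i\tilde S_i^{-1}U_i^\top)$, which has norm at most $\omega_i/s$. From $\Gamma=\mathcal T-\sum_i\mathcal Th_iS_i^{-1}h_i^\top\Gamma^{(i)}$ we get
$$\Gamma-\Gamma_{\tilde M}=-\sum_i\big(\Gamma_{\tilde M}h_iS_i^{-1}h_i^\top\Gamma^{(i)}-\Gamma_{\tilde M}\tilde{\mathcal M}_i\Gamma\big).$$
In the $i$-th term, replace $S_i$ by $\tilde S_i$ and $\Gamma$ by $\Gamma^{(i)}$. The errors in trace norm are $\prec s\omega_i\mathrm{df}/\sqrt k$ and $\prec s\omega_i^2\mathrm{df}$. By (9), the modified term has mean zero. Together with (13), this gives
$$\operatorname{Tr}B(\Gamma-\Gamma_{\tilde M})\prec s\,\mathrm{df}/\sqrt k.\tag{14}$$
Thus $\bar S_i(\tilde M)-\tilde S_i\prec s/\sqrt k$, and $\Delta:=\tilde M-\mathcal F(\tilde M)\prec1/(s\sqrt k)$.

**Step 3: Stability.** Let $\delta=1/(8\varrho^2)$. By the lower bound on $k$, we have $\|\bar S_i(\tilde M)\|\le2\varrho s$ and $\|\Delta\|\le\delta^{5/2}/(4s)$. Then (7) gives
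$$\mathcal K_{\tilde M}(\tilde Y)\preceq\tilde Y-\delta/s\preceq(1-\delta)\tilde Y .$$
Let $M$ be the exact solution. Let $y$ be the least eigenvalue of $Y$, with unit eigenvector $v$. By (8),
$$\|\tilde Y^{-1/2}(\tilde M-M)Y^{-1/2}\|\le2\delta^{-3/2}\|\Delta\|\sqrt{s/y}.$$
Hence $|v^\top(\tilde M-M)v|\le2\delta^{-3/2}\|\Delta\|\le\delta/(2s)$, and so $y\ge\delta/(2s)$. Thus $M$ is regular, and the same display gives $\tilde M-M\prec1/(s\sqrt k)$. Using (5), (12) and (14), we conclude that
$$\operatorname{Tr}B(\Gamma-\Gamma_M)\prec s\,\mathrm{df}/\sqrt k,\qquad S_i-\bar S_i\prec s/\sqrt k,\qquad \bar S_i\prec s.\tag{15}$$

By (7) and (15), $(1-\mathcal K_M)Y\succeq\delta'/s$ with $1/\delta'\prec1$. The map $(1-\mathcal K_M)^{-1}$ is positive and $Y\preceq1/s$, so its norm is at most $1/\delta'$. Also $\mathcal L_1\prec s^2\mathrm{df}$ and $\mathcal L_2\prec1/(ks^2)$. Therefore
$$(1-\mathcal L)^{-1}=1+\mathcal L_1(1-\mathcal K_M)^{-1}\mathcal L_2\prec1.\tag{16}$$

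### B.4 Approximation guarantee for the risk

Fix a symmetric $X$ with $\|X\|\le1$. Let $B=\mathcal E^*(X)$ and $\hat{\mathbf R}=\mathbb E\,\mathcal E(\mathsf e\mathsf e^\top)$. The noise column of site $i$ vanishes in both $\mathsf e^{(i)}$ and $\bar{\mathsf e}$, so
$$\boldsymbol\varepsilon_i\mathsf e^{(i)\top}=0,\qquad\boldsymbol\varepsilon_i\bar{\mathsf e}^\top=0,\qquad\boldsymbol\varepsilon_it_i^\top=0,\qquad \boldsymbol\varepsilon_i\boldsymbol\varepsilon_i^\top=\sigma_\varepsilon^2U_i^\top E_{11}U_i.\tag{17}$$
Since $\sigma_\varepsilon^2\mathrm{df}/n\le\mathsf N^2$, Lemma B.2 shows that $g_iu_i$ and $\Gamma_Mh_iu_i$ are both $\prec\sqrt{\omega_i}\,\mathsf N$.

**Step 1: Fluctuations.** By (10), (17) and Lemma B.2,
$$\langle\mathsf e,B\mathsf e\rangle-\langle\mathsf e^{(i)},B\mathsf e^{(i)}\rangle=-2\langle\mathsf e^{(i)},Bg_iS_i^{-1}t_i\rangle+\langle g_iu_i,Bg_iu_i\rangle\prec\omega_i\mathsf N^2 .$$
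So (T3) gives $\mathcal R-\hat{\mathbf R}_{11}\prec\mathsf N^2/\sqrt k$.

**Step 2: Decomposing the mean.** Put $\mathcal M_i=\mathcal E^*(G_i)$ and $\mathsf v=\mathsf e+\bar{\mathsf e}$. From $\mathsf e=\beta-\sum_i\mathcal Th_iu_i$ we get
$$\mathsf e-\bar{\mathsf e}=-\sum_i(\Gamma_Mh_iu_i-\Gamma_M\mathcal M_i\mathsf e).$$
Pair this with $B\mathsf v$ and use (10) and (17). We obtain $\langle\mathsf e,B\mathsf e\rangle-\langle\bar{\mathsf e},B\bar{\mathsf e}\rangle=\sum_i(\mathrm I_i+\mathrm{II}_i)$, where
$$\mathrm I_i=\langle\mathsf v,B\Gamma_M\mathcal M_i\mathsf e\rangle-\langle\mathsf v^{(i)},B\Gamma_Mh_iS_i^{-1}t_i\rangle,$$
$$\mathrm{II}_i=\operatorname{Tr}\big[S_i^{-\top}W_iS_i^{-1}(t_it_i^\top+\boldsymbol\varepsilon_i\boldsymbol\varepsilon_i^\top)\big],\qquad W_i=g_i^\top B\Gamma_Mh_i .$$
Call an error *negligible* if it is $\prec\omega_i\mathsf N^2/\sqrt k$.

**Step 3: The first term.** In $\mathrm I_i$, replace $\mathsf v,\mathsf e$ by $\mathsf v^{(i)},\mathsf e^{(i)}$. This costs $\omega_i^{3/2}\mathsf N^2$. Then replace $S_i$ by $\bar S_i$. By Lemma B.2 and (15), this costs
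$$s\sqrt{\omega_i}\,\mathsf N\cdot(s\sqrt k)^{-1}\cdot\sqrt{\omega_i}\,\mathsf N .$$
Both errors are negligible. What remains has mean zero by (9).

**Step 4: The second term.** Replacing $S_i$ by $\bar S_i$ in $\mathrm{II}_i$ costs $\omega_i\mathrm{df}\,(\omega_i\mathsf N^2+\sigma_\varepsilon^2/n)/\sqrt k$, which is negligible.

Next replace $W_i$ by $\mathbb E_iW_i$. Against the deterministic matrix $\boldsymbol\varepsilon_i\boldsymbol\varepsilon_i^\top$, this does not change the mean. Against $t_it_i^\top$, it costs $\omega_i^2\sqrt{\mathrm{df}}\,\mathsf N^2$, which is negligible.

By (9) and (15),
$$\mathbb E_iW_i-U_i^\top\mathcal L_1^*(X)U_i\prec s^2\omega_i\mathrm{df}/\sqrt k,\qquad \mathbb E\,t_it_i^\top-U_i^\top\hat{\mathbf R}U_i\prec\omega_i^{3/2}\mathsf N^2 .$$
Substituting these in turn, we find, up to a negligible error,
$$\mathbb E\,\mathrm{II}_i=\operatorname{Tr}\big[\mathcal L_1^*(X)\,G_i(\hat{\mathbf R}+\sigma_\varepsilon^2E_{11})G_i^\top\big].$$
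Summing over $i$ shows that $\hat{\mathbf R}$ solves (2) with an error $\prec\mathsf N^2/\sqrt k$. Now (16) and Step 1 prove Theorem 1. ∎

### B.5 The independent case

Let $m=0$, so that $M=\operatorname{diag}(a,a')$. Put $\nu_1=s/a$, $\nu_2=1/(aa')$ and $\mathsf d_j=\operatorname{Tr}\Sigma^j(\Sigma+\nu_2)^{-j}$. On the span of $\psi_l$ and $\phi_l$,
$$\Gamma_M=\frac{\xi_l^2}{\xi_l^2+\nu_2}\begin{pmatrix}1/a&\nu_2/\xi_l\\-\nu_2/\xi_l&1/a'\end{pmatrix}.$$
So (1) reads $n-\lambda/\nu_1=\mathsf d_1=p-p\nu_1/\nu_2$, which are DLM's equations. In the coordinates $(X_{11},a'X_{22}/a)$,
$$\mathcal L=\begin{pmatrix}\mathsf d_2/n&(\mathsf d_1-\mathsf d_2)/p\\(\mathsf d_1-\mathsf d_2)/n&\mathsf d_2/p\end{pmatrix},\qquad \mathcal E(\bar{\mathsf e}\bar{\mathsf e}^\top)=\begin{pmatrix}\nu_2^2\langle f_\star,(\Sigma+\nu_2)^{-2}f_\star\rangle\\ \nu_2\langle f_\star,\Sigma(\Sigma+\nu_2)^{-2}f_\star\rangle\end{pmatrix}.$$
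Eliminating the second coordinate in (2) gives their risk formula. In their notation,
$$n\Upsilon=\mathsf d_2+\frac{(\mathsf d_1-\mathsf d_2)^2}{p-\mathsf d_2},\qquad \nu_2\chi=\frac{\mathsf d_1-\mathsf d_2}{p-\mathsf d_2}.$$

## C Derivation of the thresholds

### C.1 Proof of Theorem 2

**Step 1: Structure of the solution.** The map $M\mapsto I_-M^\top I_-$ preserves solutions of (1). By uniqueness, $M_{12}=-M_{21}$ and $Q_{12}=-Q_{21}$.

Since $\Gamma_M-\mathcal T=-\Gamma_M\mathcal M\mathcal T=-\mathcal T\mathcal M\Gamma_M$ and $I_-\mathcal T=-\mathcal TI_-$, cyclicity of the trace gives
$$\operatorname{Tr}\big[(I_-\mathcal M+\mathcal MI_-)(\Gamma_M-\mathcal T)\big]=0 .$$
This says $M_{11}Q_{11}=M_{22}Q_{22}$. On the other hand, inverting the $2\times2$ matrix in (1) gives $M_{11}(s+Q_{11}/n)=M_{22}(s+Q_{22}/n)$. Hence $M_{11}=M_{22}$ and $Q_{11}=Q_{22}$. We can therefore write
$$s+Q/n=\hat s+\nu\mathsf J,\qquad M=a-b\mathsf J=\frac{1-m/n}{\hat s}+\frac mn\,\frac{\hat s-\nu\mathsf J}{\hat s^2+\nu^2}.\tag{18}$$

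**Step 2: Height of the peak.** By (6) and (18),
$$\mathcal L_1(I)=\mathcal L_1^*(I)=\frac{n(\hat s-s)}aI,\qquad\mathcal L_2(I)=\mathcal L_2^*(I)=\frac a{n\hat s}I .$$
So $\mathcal L(I)=\mathcal L^*(I)=(1-s/\hat s)I$. The positive map $\mathcal L$ therefore preserves traceless symmetric matrices and contracts their operator norm, which is proportional to their Frobenius norm.

It follows that $X=(1-\mathcal L)^{-1}I_-$ satisfies $2X_{11}=\langle(1-\mathcal L)X,X\rangle\ge0$. Since $E_{11}=(I+I_-)/2$,
$$1+\frac{\mathsf V}{\sigma_\varepsilon^2}=\big[(1-\mathcal L)^{-1}E_{11}\big]_{11}\ge\frac{\hat s}{2s}.\tag{19}$$

**Step 3: Part 1.** Convexity in (18) gives $\|M\|^2\le a/\hat s$. Hence $\mathcal L_1(I)\preceq n/\|M\|^2$ and $\|\Gamma_M\|_F^2\le2n/\|M\|^2$.

On the span of the top $j$ singular pairs, $\Gamma_M(\mathcal T^{-1}+\mathcal M)$ is the identity. So $\sqrt{2j}\le\|\Gamma_M\|_F(1/\xi_j+\|M\|)$, which gives
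$$\|M\|\le1/\underline\xi.\tag{20}$$
By (18), $\hat s\ge(1-m/n)/a\ge(1-m/n)\underline\xi$. Now (19) proves part 1.

**Step 4: Part 2.** Let $m=n$, so that $M^{-1}=\hat s+\nu\mathsf J$. For $M_0=(\nu_0\mathsf J)^{-1}$, the operator $1+\mathcal T\mathcal M_0$ is invertible exactly when $\Lambda+\nu_0$ is. In that case
$$\Gamma_{M_0}=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad A=\nu_0(\Lambda+\nu_0)^{-1}T .$$
The equation in (3) is (1) at $M_0$ with $s=0$. The associated map $\mathcal L_0$ satisfies $\mathcal L_0(I)=\Upsilon_0I$ and $\mathcal L_0(X)_{11}=\Upsilon_0X_{11}$. So (2) at a stable root gives $\mathsf R_0$.

Suppose $\mathsf V$ is bounded along a sequence $s\to0$. By (19), $\hat s/s$ is bounded, so $\hat s\to0$. By (20), $\nu$ stays away from zero. It is also bounded, because $M\to0$ would imply $Q\to\tau\mathsf J$.

Pass to a subsequence with $\nu\to\nu_0$. The inverses $(1+\mathcal T\mathcal M)^{-1}=1-\Gamma_M\mathcal M$ are bounded by Step 3, so $1+\mathcal T\mathcal M_0$ is invertible. By continuity, $\nu_0$ is a root with $\Upsilon_0=\lim(1-s/\hat s)<1$. This proves part 2.

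**Step 5: Part 3.** Let $\nu_0$ be a stable root. By (5),
$$M^{-1}-M_0^{-1}=s-\tfrac1n\mathcal E\big(\Gamma_M\mathcal E^*(M-M_0)\Gamma_{M_0}\big).$$
We have $\mathcal E(\Gamma_M\Gamma_M^\top)\preceq n/\|M\|^2$ and $\mathcal E(\Gamma_{M_0}^\top\Gamma_{M_0})=n\Upsilon_0\nu_0^2I$. By Cauchy–Schwarz, the last term has norm at most $\sqrt{\Upsilon_0}\,\|M^{-1}-M_0^{-1}\|$. Hence
$$\|M^{-1}-M_0^{-1}\|\le s/(1-\sqrt{\Upsilon_0}).$$
Thus $M\to M_0$, which proves uniqueness.

Now suppose $\Upsilon_0\le1-\delta$ and $\|A\|\le|\nu_0|/\delta$. We have
$$1+\mathcal T\mathcal M=(1+\mathcal T\mathcal M_0)\big(1+\Gamma_{M_0}(\mathcal M-\mathcal M_0)\big).$$
So $M$, $\Gamma_M$ and $\bar{\mathsf e}$ differ from their values at $M_0$ by left factors $1+O_\delta(s/|\nu_0|)$. For small $s/|\nu_0|$, this gives $\mathcal L=\mathcal L_0+O_\delta(s/|\nu_0|)$ and
$$|\mathsf R-\mathsf R_0|\le C_\delta\,\frac s{|\nu_0|}\,(\mathsf R_0+\sigma_\varepsilon^2).\tag{21}$$
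This proves part 3. ∎

### C.2 A common reduction for the corollaries

In both examples $\Pi\phi_l=c_l\psi_l$ and $\Pi^\top\psi_l=c_l\phi_l$, so all operators split into $2\times2$ blocks. Put $D_l=(1+bc_l\xi_l)^2+a^2\xi_l^2$. Equation (1) becomes
$$\frac{a^2+b^2}n\sum_l\frac{\xi_l^2}{D_l}=1-\frac s{\hat s},\qquad n\nu=\tau+\sum_lc_l\xi_l\Big(\frac{1+bc_l\xi_l}{D_l}-1\Big).\tag{22}$$
Let $s_0=n^{-\alpha/2}$ in Corollary 3, and $s_0=1/(2\sqrt d)$ in Corollary 4. In both cases $s=o(s_0)$. Theorem 1 gives $\mathcal R-\mathsf R\to0$ whenever $s\ge s_0/\log n$. In Corollary 4, it also does so whenever $\lambda\ge n^{-1/(2\kappa)}$.

The variance part of $\mathcal R$ is
$$\frac{\sigma_\varepsilon^2}n\operatorname{Tr}\big[\hat\Sigma\,Z^\top Z(Z^\top Z+s^2)^{-2}\big],$$
where $\hat\Sigma\succeq0$ is the Gram matrix of the functions $\varphi(\cdot,w_j)/\sqrt p$. It is nonincreasing in $s$. To prove divergence, we may therefore assume $s\ge s_0/\log n$. By (19), it then suffices to show that $\hat s/s\to\infty$.

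Suppose instead that $\hat s/s$ is bounded along a subsequence. We check below that $\|M\|=O(1/s_0)$. Since $a=\hat s\|M\|^2$ and $b\nu=1-\hat s^2\|M\|^2$, a further subsequence satisfies
$$as_0\to0,\qquad bs_0\to\bar b\in\mathbb R,\qquad b\nu\to1,\qquad \limsup\frac1n\sum_l\frac{b^2\xi_l^2}{D_l}<1.\tag{23}$$

### C.3 Proof of Corollary 3

Assumption A holds by the Gaussian Hanson–Wright inequality, with $\xi_l=l^{-\alpha/2}$, $c_l=\epsilon_lc$ and $\tau=\sum_lc_l\xi_l$. We use the beta-integral identity
$$\int_0^\infty\frac{dt}{(1+ut^{\alpha/2})^2}=c_\star^2\int_0^\infty\frac{dt}{1+ut^{\alpha/2}},\qquad u>0.\tag{24}$$

**Step 1: Divergence.** By (20), $\|M\|\le1/\xi_{4n}=O(1/s_0)$. Suppose (23) holds. By (22),
$$b\nu=\frac1n\sum_l\frac{bc_l\xi_l(1+bc_l\xi_l)}{D_l}.$$
On each residue class modulo the period, regard the summand as a step function of $t=l/n$. It converges almost everywhere. It is bounded in $L^2$ by (23), and it is $O(t^{-\alpha/2})$ for large $t$. So we may pass to the limit in this sum. We also apply Fatou's lemma to (23).

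Put $y(t)=\bar b\,t^{-\alpha/2}$, and let $\mathbb E_\epsilon$ average over one period. We obtain
$$\mathbb E_\epsilon\int_0^\infty\frac{\epsilon cy}{1+\epsilon cy}\,dt=1,\qquad \mathbb E_\epsilon\int_0^\infty\frac{y^2}{(1+\epsilon cy)^2}\,dt<1 .$$
The first relation forces $c\bar b\ne0$. The second integral is infinite if $\epsilon\bar b<0$ for any sign that occurs. So all signs are positive and $\bar b>0$. By (24), the second integral then equals $c_\star^2/c^2$, so $c>c_\star$. In every other case, $\mathcal R\to\infty$.

**Step 2: Convergence for $s\ge s_0/\log n$.** Let all signs be positive and $c>c_\star$. Equation (3) reads $n=\sum_lc\xi_l/(c\xi_l+\nu_0)$, which has a unique positive root. Riemann sums and (24) give $\nu_0\asymp s_0$ and $\Upsilon_0\to c_\star^2/c^2$.

Moreover $\|A\|\le\nu_0/c$, and the first term in the numerator of (4) tends to zero by dominated convergence. The claimed limit follows from (21) and Theorem 1.

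**Step 3: Reduction for smaller $s$.** Let $0\le s\le s'=s_0/\log n$. We claim it suffices to prove
$$\|Z^{-1}\|=O_{\mathbb P}(1/s_0).\tag{25}$$
Indeed, index resolvents by their parameter, so that $\|\mathcal G_s\|\le\|Z^{-1}\|$. Lemma B.1 at $s_0$, where $\rho=O(1)$, gives
$$\|V\mathcal G_s\|\le\|V\mathcal G_{s_0}\|(1+s_0\|Z^{-1}\|)=O_{\mathbb P}(1).\tag{26}$$
Hence $\mathsf e(s)-\mathsf e(s')=-(s'-s)V\mathcal G_s\mathcal G_{s'}\mathsf y$ is $O_{\mathbb P}(1/\log n)$, and Step 2 applies at $s'$.

**Step 4: Proof of (25).** Let $W$ have rows $w_j$, and identify $T$ with $\operatorname{diag}(\xi_l)$. For $c=1$, the feature matrix is $Z_1=WTW^\top/n$. Keeping only the first $4n$ columns of $W$ shows that $Z_1\succeq\xi_{4n}/2$ with probability tending to one. This proves (25), and so the corollary, for $c=1$.

In that problem, $B=TW^\top Z_1^{-1}/n$ maps the labels to the coefficients of the interpolator. The case $c=1$, $f_\star=0$, together with (26), therefore gives
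$$\|B\|_F^2\to\frac{c_\star^2}{1-c_\star^2},\qquad \|B\|=O_{\mathbb P}(n^{-1/2}).$$
Now let $c_\star<c<1$. Conditionally on $W$, the matrix $Z$ has the law of $c(1+G\Omega)Z_1$. Here $G$ is an $n\times n$ standard Gaussian matrix and
$$\Omega=c^{-1}\sqrt{1-c^2}\,(B^\top B)^{1/2}.$$
Since $c>c_\star$, the limit of $\|\Omega\|_F$ is smaller than some $\vartheta<1$.

Apply (T4) in the variable $\Omega v$, with $u$ and $v$ on the unit sphere. To bound the least singular value of $1+G\Omega$ from below, it suffices to bound from below
$$\min_{\|v\|=1}\ \|y\|+g'^\top\Omega v,\qquad\text{where } y=v+tg,\quad t=\|\Omega v\| .$$
With probability tending to one, $\|\Omega g\|\le\vartheta$, $\|\Omega g'\|\le\vartheta$ and $\|g\|\le2\sqrt n$. Substituting $v=y-tg$, the objective is at least
$$(1-\vartheta)\|y\|-\|\Omega\|\,|g'^\top\Omega g|=(1-\vartheta)\|y\|-o_{\mathbb P}(1).$$
Also $t\le\|\Omega\|\|y\|+\vartheta t$. Therefore
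$$1\le\|y\|+t\|g\|\le\|y\|\Big(1+\frac{2\sqrt n\|\Omega\|}{1-\vartheta}\Big).$$
So $1/\|y\|=O_{\mathbb P}(1)$ uniformly in $v$. Hence $\|(1+G\Omega)^{-1}\|=O_{\mathbb P}(1)$, and (25) follows. ∎

### C.4 Proof of Corollary 4

Here $\Pi$ is the identity and $\tau=\sqrt d$. The operator $T$ is diagonal in spherical harmonics, with $\|T\|_F^2=1/2$. Since $\sigma(t)=(t+|t|)/2$, its spectrum is as follows.

- The constant eigenvalue tends to $(2\pi)^{-1/2}$.
- The $d$ linear eigenvalues equal $s_0$.
- The squares of the remaining eigenvalues sum to $\mu/4+o(1)$. Each of them is $O(1/d)$, since its multiplicity is at least of order $d^2$.

Put $F(v)=\gamma v+\frac1{1+v}+\frac\mu v$. This function is strictly convex on $(0,\infty)$. Its minimum there is below $2$ exactly when $\gamma<\gamma_\star$.

**Step 1: Convergence.** Set $\nu_0=vs_0$ and divide the equation in (3) by $ds_0$. It converges to $F(v)=2$, locally uniformly in $v>0$. Likewise $\Upsilon_0\to1-F'(v)/\gamma=\Upsilon$.

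If $\gamma<\gamma_\star$, the largest root has $F'(v)>0$. The intermediate value theorem then gives stable roots with $\nu_0/s_0\to v$, and $\|A\|=O(s_0)$. The operator $\nu_0(T+\nu_0)^{-1}$ tends to $0$ on constants, to $v/(1+v)$ on linear functions, and uniformly to $1$ on higher degrees. Part 2 follows from (21) and Theorem 1.

**Step 2: Divergence.** Keep only the degrees above one in the first equation of (22). Since $D_l\le(1+\|M\|\xi_l)^2$, we get
$$\frac{\|M\|}{1+C\|M\|/d}=O(\sqrt n).$$
Hence $\|M\|=O(1/s_0)$.

Suppose (23) holds. The linear eigenvalues force $\bar b\ne-1$. The constant eigenvalue contributes $O(n^{-1/2})$ to $b\nu$, because $|b|\xi_l/\sqrt{D_l}\le\sqrt n$ and $b=O(\sqrt n)$. Passing to the limit in (22) and (23) gives
$$\gamma=2\bar b-\frac{\bar b^2}{1+\bar b}-\mu\bar b^2,\qquad \frac{\bar b^2}{(1+\bar b)^2}+\mu\bar b^2<\gamma .$$
So $\bar b\ne0$, and $v=1/\bar b$ satisfies $F(v)=2$ and $F'(v)>0$. If $v<0$, then
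$$F(v)<F(v)-vF'(v)=\frac{1+2v}{(1+v)^2}+\frac{2\mu}v<1,$$
which is impossible. Thus $v>0$, and this forces $\gamma<\gamma_\star$. Consequently $\mathcal R\to\infty$ whenever $\gamma\ge\gamma_\star$. ∎
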